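\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\ff}{\mathbf f}

\begin{document}
\begin{frontmatter}

\title{Dynamical Criteria for Null Controllability of Conformable Heat Equations with a Non-Causal Deviating Argument and Multipoint Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which continuous maps $b$ of the time interval into itself a heat equation containing $x(b(t))$ can be driven to zero by a localized control. The map need not be monotone or causal. The linear part of the deviated term has a bounded scalar coefficient depending only on time. This coefficient, and those of the multipoint initial condition, may have any size. The answer is given by two dynamical indices $\Gamma(b)\le\gamma(b)$. The linear equations are null controllable, on all smooth bounded domains and from all open control sets, if and only if $\gamma(b)=\infty$. When the uncontrolled region is an interior ball of radius $d$, the threshold for $\gamma(b)$ is exactly $d^2/4$. For H\"older continuous $b$, the semilinear equations with a quadratic, possibly nonlocal, remainder are all null controllable for small data if and only if $\Gamma(b)=\infty$. The two conditions are different. Their sufficiency holds for analytic semigroups with control cost $Ce^{\kappa/T}$. For $b(t)=(1-\mu t)^2$ on $[0,1]$, $1\le\mu\le2$, the second condition holds exactly when $b$ has a cycle whose multiplier has modulus in $(0,1]$. In this family, even a linear equation with a positive constant coefficient is null controllable for an open dense set of parameters and, if the control set is not dense, fails to be so for a set of positive measure.
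\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the system
\begin{equation}\tag{P}\label{P}
\left.
\begin{array}{l}
(T_\alpha x)(t)+(A-p(t))x(t)=Bu(t)+a(t)x(b(t))+G(t,x(b(t))),\\[3pt]
x(\zeta)+\sum_{i=1}^q c_i\,x(\tau_i)=x_0,\qquad 0\le\zeta\le t\le T,
\end{array}
\right\}
\end{equation}
where
\begin{itemize}
\item the state and the control take values in real separable Hilbert spaces $Z$ and $U$, and $B:U\to Z$ is bounded;
\item $T_\alpha=t^{1-\alpha}\,d/dt$ is the conformable derivative of order $\alpha\in(0,1]$;
\item $-A$ generates an analytic semigroup $S(t)$, and $p,a$ are bounded real Borel functions;
\item $G(t,z)$ vanishes to second order at $z=0$;
\item $c_i\in\mathbb R$ and $\tau_i\in(\zeta,T]$;
\item $b:[\zeta,T]\to[\zeta,T]$ is an arbitrary continuous map.
\end{itemize}

\begin{note}
The clock $(t^\alpha-\zeta^\alpha)/\alpha$ turns $T_\alpha$ into the ordinary derivative and replaces $b$ by a conjugate map. An integrating factor then removes $p$ and preserves the form of the other terms. We therefore take $\alpha=1$, $\zeta=0$, $p=0$, and write $I=[0,T]$. All conditions on $b$ refer to this clock.
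\end{note}

Multipoint initial conditions go back to Byszewski \cite{By} and Deng \cite{De}. Jha and George \cite{JG} studied null controllability for systems of the type \eqref{P}, with more general operator families, nonlinearities and nonlocal terms. They ask nothing of $b$ beyond continuity. They do require a smallness inequality, and the hypothesis of Dauer and Mahmudov \cite{DM} that the control can cancel every source term. That hypothesis fails for a heat equation controlled from a non-dense open set $\omega$: the control only produces states that are smooth outside $\overline\omega$, whereas sources produce all of $D(A)$. Their example has $B=\mathrm{Id}$. This leaves the question of which maps $b$ can be allowed when the control is localized.

The results that we know for localized controls concern retarded arguments. Ammar-Khodja, Bouzidi, Dupaix and Maniar \cite{ABDM} treat a constant delay, and Ait Benhassi, Fadili and Maniar \cite{AFM} treat a variable one. Both impose a decay condition on the delayed coefficient at the final time. Stronger terminal requirements for equations with delay and memory are studied in \cite{JG2}. For integral memory terms, null controllability is known to fail in many cases \cite{GI,HP,Mem}. We know of no earlier criterion for a general self-map $b$.

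We show that the answer lies in the dynamics of $b$. Imagine a particle that starts at $T$ and tries to reach $0$. It may slide to the left, or jump from $s$ to $b(s)$. In Definition \ref{def:ind} we attach to $b$ two indices $0\le\Gamma(b)\le\gamma(b)\le\infty$, which measure how hard it is to arrive with very little sliding. Suppose that $(A,B)$ is null controllable in time $R$ at cost $Ce^{\kappa/R}$. We prove the following.
\begin{itemize}
\item If $\gamma(b)>\kappa$ and $G=0$, every initial state can be driven to zero (Theorem \ref{thm:lin}). If $\Gamma(b)>10^4\kappa$, every small initial state of the semilinear system can be driven to zero (Theorem \ref{thm:non}). Neither $a$ nor the $c_i$ need be small.
\item Consider a heat equation whose control set misses a ball of radius $d$. The first conclusion fails if $\gamma(b)<d^2/4$, and this constant is optimal. The second fails if $b$ is $\eta$-H\"older and $\Gamma(b)<10^{-4}\eta d^2$ (Theorem \ref{thm:neg}).
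\item Hence, over all domains and control sets, $\gamma(b)=\infty$ is the exact condition in the linear case. For H\"older maps, $\Gamma(b)=\infty$ is the exact condition in the semilinear case with small data (Corollary \ref{cor}).
\item For the real quadratic family the semilinear problem is solved for every parameter. The good parameters contain an open dense set, but do not have full measure (Theorem \ref{thm:quad}).
\end{itemize}
We do not treat a coefficient $a$ that depends on the space variable, or large data when $G\ne0$.

For the positive results we solve \eqref{P} with $S(t)$ replaced by the shift on a space of null-controlled trajectories. This shift is nilpotent, which is why causality and smallness are not needed. Describing a system by its shift-invariant space of trajectories is the viewpoint of Willems \cite{Wi}. Our fixed point in a weighted space of sources is modelled on the source term method of Liu, Takahashi and Tucsnak \cite{LTT}, but here the weight is built from $b$ and may be infinite on a complicated set. The negative results combine a positivity argument with a heat kernel centred at a complex point. Such kernels were used for lower bounds on control costs in \cite{FZ}.

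Section \ref{sec:pre} defines the indices and collects preliminary facts. Section \ref{sec:main} proves the criteria. Section \ref{sec:app} applies them to concrete maps.

\section{Preliminaries}\label{sec:pre}

\begin{definition}
A \emph{mild solution} of \eqref{P} is a function $x\in C(I;Z)$ with $x(0)+\sum_ic_ix(\tau_i)=x_0$ and
\[
x(t)=S(t)x(0)+\int_0^tS(t-s)\bigl[Bu(s)+a(s)x(b(s))+G(s,x(b(s)))\bigr]ds .
\]
We say that $x_0$ \emph{can be driven to zero} if there are $u\in L^2(I;U)$ and a corresponding mild solution with $x(T)=0$. The system is \emph{null controllable} if this holds for all $x_0$, and \emph{locally null controllable} if it holds for all $x_0$ near $0$.
\end{definition}

A non-causal problem need not be uniquely solvable for a given control. As in \cite{JG}, the existence of the solution is thus part of the assertion. Our negative results apply to all solutions.

\begin{definition}
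A \emph{path} with $n\ge0$ jumps is a sequence $\pi=(s_0,\dots,s_n)$ in $I$ with the following property. Put $t_0=T$ and $t_{k+1}=b(s_k)$. Then the \emph{slides} $\delta_k=t_k-s_k$ satisfy $\delta_k>0$ for $k<n$, and $\delta_n\ge0$. The path \emph{ends} at $s_n$, and it is \emph{complete} if $s_n=0$. For $0\le k\le n$ we write
\[
D_k=\delta_0+\dots+\delta_k,\qquad E_k=\sum_{k\le i<n}\log^+\frac1{\delta_i},\qquad |\pi|=D_n .
\]
\end{definition}

For $0<\varrho<T$, let $V_n(\varrho)$ be the Lebesgue measure of the set of $(s_0,\dots,s_{n-1})$ that define a complete path with $|\pi|\le\varrho$. For $c>0$ put $V(\varrho;c)=\sum_{n\ge1}c^nV_n(\varrho)$.

\begin{definition}\label{def:ind}
With $\inf\emptyset=\log(1/0)=\infty$, set
\[
\gamma(b)=\liminf_{\varrho\to0}\ \varrho\log\frac1{V(\varrho;1)},\qquad
\Gamma(b)=\lim_{\varrho\to0}\ \inf_{\substack{\pi\text{ complete}\\ |\pi|\le\varrho}}\ \max_k D_kE_k .
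\]
Define $\gamma_0(b)$ in the same way as $\Gamma(b)$, with $|\pi|E_0$ in place of $\max_kD_kE_k$.
\end{definition}

Suppose that the particle slides at unit speed and jumps at the times of a Poisson process of rate one. Up to a factor between $1$ and $e^\varrho$, the number $V(\varrho;1)$ is the probability that it reaches $0$ by time $\varrho$. The index $\Gamma$ also depends on the order of the moves, since a slide is weighed only against the jumps that follow it.

\begin{lemma}\label{lem:win}
Suppose that $|b(t)-b(s)|\le H|t-s|^\eta$, with $H\ge1$ and $0<\eta\le1$. Let $\pi$ be a complete path with $|\pi|<\min(T,1/(2H))$. There are intervals $W_0,\dots,W_{n-1}\subset I$ of length at most $1$ such that, with $O_0=\{T\}$ and $O_{k+1}=b(W_k)$, we have $O_n\subset[0,|\pi|]$ and, for $k<n$,
\[
0<t-s\le2\delta_k\quad(t\in O_k,\ s\in W_k),\qquad \prod_{i=k}^{n-1}|W_i|\ge e^{-3E_k/\eta}.
\]
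\end{lemma}

\begin{proof}
Take $W_k=[s_k,s_k+\epsilon_k)$, where $\epsilon_k=(\delta_k\delta_{k+1})^{1/\eta}$ for $k<n-1$ and $\epsilon_{n-1}=\delta_{n-1}^{2/\eta}$. Then $\epsilon_k\le\delta_k/2$. For $0<k<n$, the set $O_k$ lies within $H\delta_{k-1}\delta_k\le\delta_k/2$ of $t_k$. The set $O_n$ lies within $\delta_{n-1}/2$ of $t_n=\delta_n$. Each factor $\delta_i^{1/\eta}$ occurs at most three times in the product.
\end{proof}

\begin{lemma}\label{lem:ind}
The value of $\gamma(b)$ is unchanged if $V(\varrho;1)$ is replaced by $V(\varrho;c)$, for any $c>0$. Moreover $\Gamma(b)\le\gamma_0(b)\le\gamma(b)$. If $b$ is $\eta$-H\"older, then $\gamma(b)\le9\gamma_0(b)/\eta$.
\end{lemma}

\begin{proof}
Using the slides as successive integration variables gives $V_n(\varrho)\le\varrho^n/n!$. Let $c,c'>0$ and $0<\vartheta<1$. H\"older's inequality gives $V(\varrho;c)\le C\,V(\varrho;c')^\vartheta$ with $C$ independent of $\varrho$. This proves the first assertion.

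Clearly $\Gamma\le\gamma_0$. Let $0<\gamma'<\gamma_0(b)$. For small $\varrho$, every complete path with $|\pi|\le\varrho$ has $E_0\ge\gamma'/\varrho$. Hence $1\le e^{-\vartheta\gamma'/\varrho}\prod_{k<n}\delta_k^{-\vartheta}$ on these paths, and
\[
V(\varrho;1)\le e^{-\vartheta\gamma'/\varrho}\sum_{n\ge1}\Bigl(\frac{\varrho^{1-\vartheta}}{1-\vartheta}\Bigr)^n .
\]
Thus $\gamma\ge\gamma_0$. Finally, Lemma \ref{lem:win} gives $V(3|\pi|;1)\ge e^{-3E_0/\eta}$ for short complete paths.
\end{proof}

By the \emph{heat system} we mean the following case. The set $\Omega\subset\mathbb R^N$ is a smooth bounded connected domain, $\omega\subset\Omega$ is open and nonempty, $Z=U=L^2(\Omega)$, $A=-\Delta$ with Dirichlet conditions, and $B=\one_\omega$. We use two known results.

\begin{theorem}[\cite{FI,FZ}]\label{thm:FI}
For the heat system there are $C,\kappa>0$ such that, for $0<R\le1$, every $z\in Z$ can be steered to zero in time $R$ by a control of $L^2$ norm at most $Ce^{\kappa/R}\|z\|$.
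\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{EZ}}]\label{thm:EZ}
If the Dirichlet wave equation in $\Omega$ is observable from $\omega$ in time $2d_1$, then
\[
\int_0^\infty e^{-d_1^2/(2t)}\|S(t)z\|^2dt\le C\int_0^\infty\|\one_\omega S(t)z\|^2dt\qquad(z\in Z).
\]
\end{theorem}

We return to a general analytic semigroup. The next lemma turns $L^2$ controls into continuous ones.

\begin{lemma}\label{lem:smooth}
For $0<h\le1$ there is an operator $Q_h$ on $Z$, with $\|Q_h\|\le C/h$, such that
\[
S(\varrho)Q_hz=\int_0^RS(r)B\psi(r)\,dr\quad\Longrightarrow\quad S(\varrho+h)z=\int_0^{R+h}S(r)B\tilde\psi(r)\,dr .
\]
Here $\tilde\psi$ depends linearly on $\psi\in L^2(0,R;U)$, is continuous, vanishes at $0$ and at $R+h$, and satisfies $\sup\|\tilde\psi\|\le\|\psi\|_{L^2}$.
\end{lemma}

\begin{proof}
Let $\lambda=h^{-1}\log(2\sup_{[0,1]}\|S\|)$ and
\[
Q_h=(A+\lambda)S(h)\bigl(\mathrm{Id}-e^{-\lambda h}S(h)\bigr)^{-1}.
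\]
Analyticity gives the bound on $Q_h$. The operator $Q'=\int_0^he^{-\lambda r}S(r)dr$ satisfies $Q'Q_h=S(h)$. Apply $Q'$ to the given identity, and take $\tilde\psi=\psi*(e^{-\lambda\,\cdot}\one_{[0,h]})$.
\end{proof}

\section{Criteria for Exact Null Controllability}\label{sec:main}

We impose the following hypotheses.
\begin{itemize}
\item[$(H_1)$] There are $C,\kappa>0$ such that, for $0<R\le1$, the equation $y'+Ay=Bv$ can be steered from any $z$ to $0$ in time $R$ with $\|v\|_{L^2}\le Ce^{\kappa/R}\|z\|$.
\item[$(H_2)$] $G$ is Borel measurable, $G(t,0)=0$, and for $z,z'$ in a fixed ball about $0$,
\[
\|G(t,z)-G(t,z')\|\le L(\|z\|+\|z'\|)\|z-z'\| .
\]
\item[$(H_3)$] $b:I\to I$ is continuous.
\end{itemize}
We write $K=1+\sum_i|c_i|$ and $\bar a=1+\sup|a|$.

\subsection{A nilpotent evolution operator}

For $0<R\le1$, let $\mathcal X_R$ be the space of continuous maps $X=(y,v):[0,\infty)\to Z\times U$ that vanish on $[R,\infty)$ and satisfy $y'+Ay=Bv$ in the mild sense. For each $\lambda\ge0$ it is a Banach space under
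\[
\|X\|_\lambda=\sup_{r\ge0}e^{\lambda r}\bigl(\|y(r)\|+\|v(r)\|\bigr).
\]
The shift $\Sigma(t)X=X(\cdot+t)$ is a strongly continuous semigroup on $\mathcal X_R$, and
\[
\|\Sigma(t)X\|_\lambda\le e^{-\lambda t}\|X\|_\lambda,\qquad \Sigma(t)=0\quad(t\ge R).
\]
Put $PX=y(0)$ and $P'X=v(0)$. By definition,
\begin{equation}\label{eq:inter}
P\Sigma(t)X=S(t)PX+\int_0^tS(t-s)BP'\Sigma(s)X\,ds .
\end{equation}

Let $\kappa'>\kappa$, and let $h$ be a small fixed multiple of $R$. Take the null control of minimal norm for $Q_hz$ in time $R-h$. Reverse its time and sign, apply Lemma \ref{lem:smooth}, and reverse them again. The result is a continuous null control for $z$ in time $R$, which is linear in $z$ and vanishes at both ends. Together with its trajectory it defines an operator
\begin{equation}\label{eq:H}
H_R:Z\to\mathcal X_R,\qquad PH_R=\mathrm{Id},\qquad\|H_Rz\|_\lambda\le Ce^{\lambda R+\kappa'/R}\|z\|,
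\end{equation}
where $C$ does not depend on $R$ or $\lambda$.

From now on $R$ is so small that
\begin{equation}\label{eq:R}
R<\min(1,T,\tau_1,\dots,\tau_q),\qquad K^2\bar aR\le\tfrac14 .
\end{equation}
For a bounded Borel function $\ff:I\to\mathcal X_R$, set
\[
\mathcal I\ff(t)=\int_0^t\Sigma(t-s)\ff(s)\,ds,\qquad \mathcal J\ff(t)=\mathcal I\ff(t)-\Sigma(t)\sum_ic_i\,\mathcal I\ff(\tau_i).
\]

\begin{lemma}\label{lem:lift}
For $X_0\in\mathcal X_R$, the equation
\begin{equation}\label{eq:lift}
X=\Sigma(\cdot)X_0+\mathcal J(a\,X\circ b+\ff)
\end{equation}
has a unique solution $X\in C(I;\mathcal X_R)$, given by its Neumann series. The functions $x=PX$ and $u=P'X$ satisfy, in the mild sense,
\[
x'+Ax=Bu+a\,x\circ b+P\ff,\qquad x(0)+\sum_ic_ix(\tau_i)=PX_0 .
\]
\end{lemma}

\begin{proof}
In the supremum norm, $\|\mathcal J\|\le KR$. So \eqref{eq:R} makes \eqref{eq:lift} a contraction. Put $\mathbf g=a\,X\circ b+\ff$. Since $\Sigma(\tau_i)=0$, we have $X(\tau_i)=\mathcal I\mathbf g(\tau_i)$. Therefore $X(0)+\sum_ic_iX(\tau_i)=X_0$ and $X(t)=\Sigma(t)X(0)+\mathcal I\mathbf g(t)$. Apply $P$, and use \eqref{eq:inter} and Fubini's theorem.
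\end{proof}

\subsection{Existence of controlled mild solutions}

\begin{theorem}\label{thm:lin}
Assume $(H_1)$ and $(H_3)$, and let $G=0$. If $\gamma(b)>\kappa$, then \eqref{P} is null controllable with bounded controls, for all $a$, $c_i$ and $\tau_i$.

For the heat system in which $\Omega\setminus\omega$ is a closed ball of radius $d$, it suffices that $\gamma(b)>d^2/4$.
\end{theorem}

\begin{proof}
Fix $R$ as in \eqref{eq:R}. Let $\mathcal R$ be the space of vectors $\int_0^{R/2}S(r)B\psi(r)dr$ with $\psi$ bounded and Borel. It is a Banach space under the quotient norm $\inf\sup\|\psi\|$.

\textbf{Step 1:} There is $\kappa'<\gamma(b)$ such that
\begin{equation}\label{eq:reach}
\|S(\varrho)z\|_{\mathcal R}\le Ce^{\kappa'/\varrho}\|z\|\qquad(0<\varrho\le R/2).
\end{equation}
In the first case this follows from \eqref{eq:H}. In the second, the wave equation is observable in every time $2d_1>2d$, by \cite{BLR}. Exponential decay and the dual form of Theorem \ref{thm:FI} give
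\[
\int_{R/4}^\infty\|S(t)z\|^2dt\le C\int_0^{R/4}\|\one_\omega S(t)z\|^2dt .
\]
Restrict the left integral in Theorem \ref{thm:EZ} to $[(1-\epsilon)\varrho,\varrho]$, and recall that $\|S(t)z\|$ is nonincreasing. For every $\kappa''>d^2/4$ we obtain
\[
\|S(\varrho)z\|^2\le Ce^{2\kappa''/\varrho}\int_0^{R/4}\|\one_\omega S(t)z\|^2dt .
\]
By duality, $S(\varrho)z=\int_0^{R/4}S(r)B\psi(r)dr$ with $\|\psi\|_{L^2}\le Ce^{\kappa''/\varrho}\|z\|$. Lemma \ref{lem:smooth}, with $h$ a small multiple of $\varrho$, now gives \eqref{eq:reach} for every $\kappa'>d^2/4$.

\textbf{Step 2:} We compute $X(T)$ for the solution of \eqref{eq:lift}. Extend a function $\ff$ on $I$ to $\ff^\sharp$ on $[-R,T]$ by $\ff^\sharp(s)=-\sum_ic_i\ff(\tau_i+s)$ for $s<0$. Then
\[
\mathcal J\ff(t)=\int_0^R\Sigma(\delta)\ff^\sharp(t-\delta)\,d\delta .
\]
Thus $\mathcal J(a\,X\circ b)(t)$ is an integral of $\Sigma(\delta)X(t')$ over moves $t\to t'$ of length $\delta\in(0,R)$. These are of two kinds.
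\begin{itemize}
\item An \emph{ordinary move} has $\delta\le t$ and $t'=b(t-\delta)$. Its weight is $a(t-\delta)\,d\delta$.
\item A \emph{restart} has $\delta>t$ and $t'=b(\tau_i+t-\delta)$. Its weight is $-c_i\,a(\tau_i+t-\delta)\,d\delta$.
\end{itemize}
The total variation of the weights is at most $K\bar aR\le1/(4K)$.

Consider all finite sequences of moves from $T$, with the product weights. Let $\nu$ be the resulting signed distribution of the pair $(r,t)$, where $r$ is the total length and $t$ the final position. The empty sequence contributes the unit mass at $(0,T)$. The remaining part of $\nu$ has total variation at most $1/(3K)$. Let $\mathfrak m$ be the image of $\nu$ under $(r,t)\mapsto r+t$. The Neumann series gives
\begin{equation}\label{eq:XT}
X(T)=\int_{[0,R]}\Sigma(\varrho)X_0\,d\mathfrak m(\varrho)+\int_0^R\Sigma(\varrho)\,\mathcal K\ff(\varrho)\,d\varrho,
\end{equation}
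where
\[
\mathcal K\ff(\varrho)=\int_{\{r\le\varrho\}}\ff^\sharp(t+r-\varrho)\,d\nu(r,t).
\]
This formula also defines $\mathcal K$ on $U$-valued functions, and $\mathcal K$ commutes with bounded operators acting on the values. We have $\|\mathcal Kv(\varrho)-v(T-\varrho)\|\le\frac13\sup\|v\|$. Hence every bounded Borel function $[0,R]\to U$ equals $\mathcal Kv$ for some bounded Borel $v$ supported in $[T-R,T]$.

\textbf{Step 3:} Fix $\gamma'\in(\kappa',\gamma(b))$. Consider a sequence of moves with $r+t\le\varrho\le R$. Keep the moves before its first restart, or all of them if there is no restart, and then slide to $0$. This is a complete path of length at most $\varrho$. Its possible continuations have total variation at most $2$. By Lemma \ref{lem:ind},
\begin{equation}\label{eq:flat}
|\mathfrak m|([0,\varrho])\le2V(\varrho;\bar a)\le Ce^{-\gamma'/\varrho}.
\end{equation}

\textbf{Step 4:} Define $\tilde Hz=(Y(\cdot)z,Y_1(\cdot)z)\in\mathcal X_R$ by using no control on $[0,R/2]$ and then following $H_{R/2}S(R/2)z$. In \eqref{eq:lift} take $X_0=\tilde Hx_0$ and $\ff=\tilde HBv$. By Lemma \ref{lem:lift}, $x=PX$ solves \eqref{P} with the control $P'X+v$. By \eqref{eq:XT},
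\[
x(T)=z_*+\int_0^RY(\varrho)B\,\mathcal Kv(\varrho)\,d\varrho,\qquad z_*=\int_{[0,R]}Y(\varrho)x_0\,d\mathfrak m(\varrho).
\]
We can prescribe $\mathcal Kv$, and $Y=S$ on $[0,R/2]$. So it remains to show that $z_*\in\mathcal R$.

Extend $Y_1$ by zero to negative times. For $\varrho\le R$,
\[
Y(\varrho)x_0-S(\varrho)x_0=\int_0^{R/2}S(r)BY_1(\varrho-r)x_0\,dr ,
\]
and the integral of this difference against $\mathfrak m$ belongs to $\mathcal R$. Next, cut $[0,R]$ at the points $1/k$ with $k\ge2/R$. By \eqref{eq:flat},
\[
\int_{[0,R]}S(\varrho)x_0\,d\mathfrak m(\varrho)=\sum_{k\ge2/R}S(1/k)z_k,\qquad\|z_k\|\le Ce^{-\gamma'k}\|x_0\| .
\]
This series converges in $\mathcal R$ by \eqref{eq:reach}.
\end{proof}

For the semilinear system we need a weight adapted to $b$.

\begin{lemma}\label{lem:theta}
Let $\Gamma(b)>\Lambda>0$. There is a Borel function $\theta:I\to(0,\infty]$ with $\theta(T)=\infty$ and $\theta(0)<\infty$ such that, for $0<\delta\le t\le T$,
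\begin{equation}\label{eq:theta}
\theta(t-\delta)\ge\frac1{\theta(t)^{-1}+\delta},\qquad
\theta(b(t-\delta))\ge\frac1{\theta(t)^{-1}+\delta}-\frac1\Lambda\log^+\frac1\delta .
\end{equation}
\end{lemma}

\begin{proof}
For a path $\pi$ put $\theta_\pi=\min_{0\le k\le n}(1/D_k-E_k/\Lambda)$. Note that $\theta_\pi\le1/|\pi|$. Let $\theta(t)$ be the supremum of $\theta_\pi$ over the paths ending at $t$. The path without jumps gives $\theta(t)\ge1/(T-t)$. There is $\varrho_0>0$ such that every complete path with $|\pi|\le\varrho_0$ has $D_kE_k>\Lambda$ for some $k$, and so has $\theta_\pi<0$. Hence $\theta(0)\le1/\varrho_0$.

Let $\pi$ end at $t$, with $\theta_\pi>0$. Lengthen its last slide by $\delta$. The new path ends at $t-\delta$, and its value is at least $(\theta_\pi^{-1}+\delta)^{-1}$. Appending a jump and a final slide of length zero raises each $E_k$ by at most $\log^+(1/\delta)$. This proves \eqref{eq:theta}. The first inequality says that $t+1/\theta(t)$ is nondecreasing, so $\theta$ is Borel.
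\end{proof}

\begin{theorem}\label{thm:non}
Assume $(H_1)$--$(H_3)$. If $\Gamma(b)>10^4\kappa$, then \eqref{P} is locally null controllable with continuous controls, for all $a$, $c_i$ and $\tau_i$.
\end{theorem}

\begin{proof}
Put $\Lambda=10^4\kappa$, $\beta=\Lambda/4$ and $\kappa'=\beta/2048>\kappa$. Take $\theta$ from Lemma \ref{lem:theta}. Let $J\ge2\theta(0)$ be a large integer, and set
\[
\Theta=\max(\theta,J),\qquad\sigma=\Theta\circ b,\qquad R_j=\frac1{256j},\qquad\lambda_j=32\beta j^2\qquad(j\ge J).
\]
We give $\mathcal X_{R_j}$ the norm $\|\cdot\|_{\lambda_j}$. Then \eqref{eq:H} reads $\|H_{R_j}\|\le Ce^{\beta j/4}$. The constants $C$ below do not depend on $j$ or $J$, and $e^{-\infty}=0$. Since $1/\theta(t)\ge1/\theta(0)-t$, we have $\Theta=J$ on $[0,R_J]$.

\textbf{Step 1:} Let $J$ be large. If $0<\delta\le\min(t,R_j)$ and $\sigma(t-\delta)\le2j$, then
\begin{equation}\label{eq:one}
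\Theta(t)\le\sigma(t-\delta)+16j^2\delta+\Lambda^{-1}\log(1/\delta)+1 .
\end{equation}
Indeed, put $\ell=\Lambda^{-1}\log(1/\delta)$ and $w=\sigma(t-\delta)+\ell$. For large $J$ we have $\delta w\le1/2$ and $4\delta\ell^2\le1$. By \eqref{eq:theta},
\[
\theta(t)\le\frac{w}{1-\delta w}\le w+2\delta w^2\le w+16j^2\delta+1 .
\]
Since also $J\le w$, this proves \eqref{eq:one}.

Let $m\in\{\beta/2,2\beta\}$. Suppose that $\ff:I\to\mathcal X_{R_j}$ vanishes where $\sigma>2j$, and that $\|\ff(s)\|\le e^{-m\sigma(s)}$. Since $16mj^2\le\lambda_j$ and $m/\Lambda\le1/2$, inequality \eqref{eq:one} gives
\[
\|\mathcal I\ff(t)\|\le e^me^{-m\Theta(t)}\int_0^{R_j}\delta^{-1/2}d\delta .
\]
The other term of $\mathcal J\ff(t)$ vanishes unless $t<R_j$, and then $\Theta(t)=J\le\Theta(\tau_i)$. For large $J$ it follows that
\begin{equation}\label{eq:Jw}
\|\mathcal J\ff(t)\|\le(2\bar a)^{-1}e^{-m\Theta(t)} .
\end{equation}

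\textbf{Step 2:} Let $\mathcal F$ be the Banach space of Borel functions $f:I\to Z$ with $\|f(s)\|\le Ce^{-\beta\sigma(s)}$ for all $s$, normed by the least such constant. For $x_0\in Z$ and $f\in\mathcal F$ put
\[
\mathcal N=e^{\beta J}\|x_0\|+\|f\|_{\mathcal F},\qquad f_j=f\,\one_{\{j\le\sigma<j+1\}},\qquad a_j=a\,\one_{\{\sigma\le2j\}} .
\]
Then $f=\sum_{j\ge J}f_j$. Let $X_j$ solve \eqref{eq:lift} in $\mathcal X_{R_j}$, with coefficient $a_j$ and source $H_{R_j}f_j$. Its datum is $H_{R_J}x_0$ if $j=J$, and zero otherwise.

The source has norm at most $C\mathcal Ne^{-3\beta j/4}$ and is supported where $\sigma<j+1$. For $j=J$, the term $\Sigma(t)H_{R_J}x_0$ obeys the same bound and is supported where $\Theta=J$. Applying \eqref{eq:Jw} to each term of the Neumann series, we obtain
\begin{equation}\label{eq:Xj}
\|X_j(t)\|\le C\mathcal N\,e^{(m-3\beta/4)j}\,e^{-m\Theta(t)},\qquad m\in\{\beta/2,2\beta\}.
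\end{equation}

Take $m=\beta/2$. The series $x=\sum_jPX_j$ and $u=\sum_jP'X_j$ converge uniformly, and for large $J$,
\begin{equation}\label{eq:x}
\|x(t)\|\le\mathcal Ne^{-\beta\Theta(t)/2}.
\end{equation}
In particular $x(T)=0$. By Lemma \ref{lem:lift}, $x$ satisfies the multipoint condition with datum $x_0$, and
\[
x'+Ax=Bu+a\,x\circ b+f-\mathcal E,\qquad\mathcal E=\sum_{j\ge J}(a-a_j)\,PX_j\circ b .
\]
Now take $m=2\beta$. Where $\sigma(s)>2j$, estimate \eqref{eq:Xj} gives
\[
\|X_j(b(s))\|\le C\mathcal Ne^{-3\beta j/4}e^{-\beta\sigma(s)}.
\]
We can therefore fix $J$ so large that $\|\mathcal E\|_{\mathcal F}\le\mathcal N/4$.

\textbf{Step 3:} Both $x$ and $\mathcal E$ are linear in $(x_0,f)$. Let $\epsilon>0$ be smaller than the radius in $(H_2)$, with $L\epsilon\le1/4$. Suppose that $e^{\beta J}\|x_0\|\le\epsilon/2$. On the ball $\|f\|_{\mathcal F}\le\epsilon/2$, consider the map
\[
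f\longmapsto\mathcal E+G(\cdot,x\circ b).
\]
By \eqref{eq:x} and $(H_2)$, its values have norm at most $\epsilon/4+L\epsilon^2\le\epsilon/2$. Its Lipschitz constant is at most $1/4+2L\epsilon\le3/4$. At its fixed point, $x$ solves \eqref{P} and $x(T)=0$.
\end{proof}

\subsection{Necessity of the conditions}

Consider the heat system, with space variable $\xi$. Suppose that $\Omega\setminus\omega$ contains an open ball of radius $d$, which we centre at the origin. Put
\[
\phi(\xi)=\prod_{i=1}^N(\ell-|\xi_i|)_+,\qquad\ell=\frac d{2\sqrt N}.
\]

\begin{theorem}\label{thm:neg}
Let $b$ be continuous, let $a$ be any positive constant, and let all $c_i=0$. In each of the following cases, no state $\epsilon\phi$ with $\epsilon>0$ can be driven to zero.
\begin{enumerate}
\item[(i)] $G=0$ and $\gamma(b)<d^2/4$.
\item[(ii)] $G(t,z)=\min(1,\|z\|^2)\,\phi$, the map $b$ is $\eta$-H\"older, and $\Gamma(b)<10^{-4}\eta d^2$.
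\end{enumerate}
\end{theorem}

The function $G$ in (ii) satisfies $(H_2)$. It is also bounded and globally Lipschitz.

\begin{proof}
Suppose that $x$ is a mild solution with $x(0)=\epsilon\phi$ and $x(T)=0$. In both cases $G(t,x(b(t)))=g(t)\phi$ with $0\le g\le1$.

\textbf{Step 1:} Let $3d/4\le d'<d$ and $\varkappa=d'^2/4$. The function
\[
\varphi(r,\xi)=(4\pi r)^{-N/2}e^{(d'^2-|\xi|^2)/(4r)}\cos\frac{d'\xi_1}{2r}
\]
is the real part of the heat kernel centred at $id'e_1$, so $\partial_r\varphi=\Delta\varphi$. We have $\hat\phi(k)=\prod_i4\sin^2(\ell k_i/2)/k_i^2\ge0$, and
\[
\Phi(r):=\int\phi(\xi)\varphi(r,\xi)\,d\xi=(2\pi)^{-N}\int\hat\phi(k)e^{-r|k|^2}\cosh(d'k_1)\,dk .
\]
Thus $\Phi$ is positive and decreasing. Integrating only over the cube of side $2\pi/\ell$ centred at $d'e_1/(2r)$ gives
\begin{equation}\label{eq:Phi}
\Phi(r)\ge c\,r^2e^{\varkappa/r}\qquad(0<r\le1).
\end{equation}

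Let $\chi$ be smooth, compactly supported in $\{|\xi|<d\}$, and equal to $1$ near $\{|\xi|\le d'\}$. Put $M(r,t)=\langle x(t),\chi\varphi(r)\rangle$. For small $r$,
\begin{equation}\label{eq:Mup}
|M(r,t)|\le e^{2\varkappa/r}\|x(t)\| .
\end{equation}
Test the equation on $(0,t)$ against $s\mapsto\chi\varphi(r+t-s)$. The control does not appear. The commutator $[\Delta,\chi]\varphi(r)$ is bounded uniformly in $r>0$, because its support is a compact subset of $\{|\xi|>d'\}$. Hence
\[
M(r,t)=\epsilon\Phi(r+t)+\int_0^t\bigl[aM(r+\delta,b(t-\delta))+g(t-\delta)\Phi(r+\delta)\bigr]d\delta+O(1),
\]
uniformly in $r$ and $t$.

Put $R=\min(1,1/(2a))$ and let $r<R$. The function $M$ is bounded when its first argument is at least $R$. So we may restrict the integral of $aM$ to $\delta<R-r$. Let $C_0$ bound the total error. For $r_*>0$, the supremum $M_-$ of the negative part of $M$ over $[r_*,R)\times I$ is finite and satisfies $M_-\le C_0+M_-/2$. Therefore $\tilde M=M+2C_0$ is nonnegative on $(0,R)\times I$. Since $2C_0aR\le C_0$, it satisfies there
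\begin{multline}\label{eq:pos}
\tilde M(r,t)\ge\epsilon\Phi(r+t)+a\int_0^{\min(t,R-r)}\tilde M(r+\delta,b(t-\delta))\,d\delta\\
+\int_0^tg(t-\delta)\Phi(r+\delta)\,d\delta .
\end{multline}
Every term here is nonnegative.

\textbf{Step 2:} We prove (i). Iterate \eqref{eq:pos} from $t=T$, keeping the complete paths of length at most $\varrho$. For $\varrho<T$ and $r+\varrho<R$ this gives
\[
2C_0=\tilde M(r,T)\ge\epsilon\,V(\varrho;a)\,\Phi(r+\varrho).
\]
Let $r\to0$. By \eqref{eq:Phi} and Lemma \ref{lem:ind}, $\gamma(b)\ge d'^2/4$. Letting $d'\to d$ gives a contradiction.

\textbf{Step 3:} We prove (ii). Put $\Gamma'=10^{-4}\eta d^2$. Since $d'\ge3d/4$,
\[
c':=\frac\varkappa{12}-\frac{64\Gamma'}\eta>0 .
\]
There are arbitrarily short complete paths with $D_kE_k\le\Gamma'$ for all $k$. Fix one that is short enough, in terms of $x$ and the constants above, for the estimates that follow. In particular $|\pi|\le a$ and $3|\pi|<R$. Take $W_k$ and $O_k$ from Lemma \ref{lem:win}, and put
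\[
y_k=\min\Bigl(1,\ \inf_{t\in O_k}\|x(t)\|\Bigr).
\]

Let $0\le k<l\le n$, $t\in O_k$ and $0<r\le|\pi|$. Use the second term of \eqref{eq:pos} successively on $W_k,\dots,W_{l-2}$, and then the third term on $W_{l-1}$, where $g\ge y_l^2$. Since $a\ge\delta_i$ for all $i$,
\begin{equation}\label{eq:gate}
\begin{aligned}
\tilde M(r,t)&\ge a^{l-k-1}\Bigl(\prod_{i=k}^{l-1}|W_i|\Bigr)y_l^2\,\Phi(r+2D_{l-1})\\
&\ge e^{-4E_k/\eta}\,y_l^2\,\Phi(r+2D_{l-1}).
\end{aligned}
\end{equation}

Let $r_j=16^{-j}|\pi|$, and let $k_j$ be the number of indices $k<n$ with $D_k\le r_j$. We claim that
\begin{equation}\label{eq:claim}
y_{k_j}\ge e^{-\varkappa/(8r_j)}\qquad(j\ge0).
\end{equation}
We have $k_0=n$ and $O_n\subset[0,|\pi|]$. Since $x$ is continuous and $x(0)\ne0$, the claim holds for $j=0$.

Assume it for $j$, and put $l=k_j$ and $k=k_{j+1}$. If $k=l$ there is nothing to prove. Otherwise $D_{l-1}\le r_j$ and $D_k>r_{j+1}$, so that $E_k\le16\Gamma'/r_j$. For $t\in O_k$, inequalities \eqref{eq:gate} and \eqref{eq:Phi} give
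\[
\tilde M(r_j,t)\ge c\,r_j^2\exp\Bigl(\frac1{r_j}\Bigl[\frac\varkappa3-\frac\varkappa4-\frac{64\Gamma'}\eta\Bigr]\Bigr)=c\,r_j^2e^{c'/r_j}\ge2C_0+1 .
\]
The last inequality holds for all $j$ once $|\pi|$ is small. Thus $M(r_j,t)\ge1$. By \eqref{eq:Mup}, $\|x(t)\|\ge e^{-2\varkappa/r_j}=e^{-\varkappa/(8r_{j+1})}$. This proves \eqref{eq:claim}.

Since $\delta_0>0$, we have $k_j=0$ for large $j$. As $O_0=\{T\}$, it follows that $x(T)\ne0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Consider the heat system, with all choices of $\Omega$, $\omega$, $a$, $c_i$ and $\tau_i$.
\begin{enumerate}
\item[(i)] Let $b$ be continuous. All these systems with $G=0$ are null controllable if and only if $\gamma(b)=\infty$.
\item[(ii)] Let $b$ be H\"older continuous. All these systems with $G$ satisfying $(H_2)$ are locally null controllable if and only if $\Gamma(b)=\infty$.
\end{enumerate}
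In either case, if the index is zero, there is a counterexample for every $\Omega$ and every $\omega$ that is not dense in $\Omega$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems \ref{thm:FI}, \ref{thm:lin} and \ref{thm:non}. If the index is finite, Theorem \ref{thm:neg} applies for large $d$. If it is zero, that theorem applies for every $d>0$.
\end{proof}

\begin{remark}
When $\Omega\setminus\omega$ is a closed ball of radius $d$, Theorems \ref{thm:lin} and \ref{thm:neg} place the linear threshold at $\gamma(b)=d^2/4$. They do not decide the case of equality. The constants $10^{\pm4}$ in the semilinear statements have not been optimized.
\end{remark}

\section{Application}\label{sec:app}

We first give two tests for computing the indices. Here $b^m$ is the $m$-th iterate of $b$.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(i)] Suppose that there is a Lipschitz function $\rho:I\to[0,\infty)$ with $\rho(T)=0<\rho(0)$ and $\rho\circ b\le\rho+C\rho^2$. Then $\Gamma(b)=\gamma(b)=\infty$.
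\item[(ii)] Let $b$ be Lipschitz, and for large $n$ put
\[
\epsilon_n=\min\{b^m(t):1\le m\le n,\ T-n^{-3}\le t\le T\}.
\]
If $\liminf\epsilon_n=0$, then $\Gamma(b)=0$. If $\liminf n^2\epsilon_n=0$, then $\gamma(b)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $\rho$ is $1$-Lipschitz. If $\Gamma(b)<\Lambda<\infty$, there are arbitrarily short complete paths with $D_kE_k\le\Lambda$ for all $k$. Since $E_k\ge(n-k)\log(1/|\pi|)$, they satisfy $(n-k)D_k\le\epsilon$, where $\epsilon=\Lambda/\log(1/|\pi|)$. Take $8C\epsilon\le1$. Then $\rho(s_k)\le2D_k$ by induction on $k$, because
\[
\rho(s_k)\le D_k+C\sum_{i<k}\rho(s_i)^2\le D_k+4C\sum_{m\ge1}\min(D_k,\epsilon/m)^2\le(1+8C\epsilon)D_k .
\]
Hence $\rho(0)\le2|\pi|$, which is false for short paths.

(ii) Let $H\ge2$ be a Lipschitz constant of $b$, and put $\delta=(2H)^{-n}$. Let $(m,t)$ realize $\epsilon_n$. Take $s_0=t-\delta$, and then $s_k=t_k-\delta$. Stop when $k=m$, or earlier if $t_k\le\delta$, and slide to $0$. Up to that moment $|t_k-b^k(t)|\le2H^n\delta=2^{1-n}$. So the last slide is at most $\epsilon_n+2^{1-n}$. The other slides add up to at most $n^{-3}+n\delta$, and $E_0\le n^2\log(2H)$. Under the respective assumptions this gives $\Gamma(b)=0$ and $\gamma_0(b)=0$. Apply Lemma \ref{lem:ind}.
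\end{proof}

If $b(t)\ge t$ for all $t$, or if $\min b>0$, there are no short complete paths, and both indices are infinite. This covers $b(t)=\cos t$ on $[0,1]$, the map suggested in \cite{JG}. By Lemma \ref{lem:test}(ii), both indices vanish for $b(t)=T-t$, for $b(t)=(t-h)_+$ with $h>0$, and for $b(t)=ct$ with $0<c<1$.

\begin{remark}[The two criteria differ]
Let $b(t)=t/(1+t)$. Since $b^n(T)\to0$, we have $\Gamma(b)=0$. On the other hand, consider a complete path of length $r\le1/4$. Its jumps must cover at least half of $[0,2r]$. A jump that meets this interval starts at some $s\le4r$, and has size at most $s^2\le16r^2$. There are thus at least $1/(16r)$ jumps, and $|\pi|E_0\ge\frac1{16}\log(1/r)$. Hence $\gamma(b)=\infty$.

For this $b$, every linear heat system is null controllable. Yet if $\omega$ is not dense, the bounded quadratic perturbation of Theorem \ref{thm:neg} is not even locally null controllable. So the hypothesis on source terms in \cite{JG} cannot be replaced by null controllability of the linearized equation.
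\end{remark}

We now take $T=1$ and the quadratic maps
\[
b_\mu(t)=(1-\mu t)^2,\qquad1\le\mu\le2 .
\]
The substitution $z=\mu(\mu t-1)$ conjugates $b_\mu$ to $z\mapsto z^2-\mu$. The critical orbit begins $1/\mu\mapsto0\mapsto1$. The \emph{multiplier} of a cycle is the product of the values of $b_\mu'$ along it. We use the following facts about real quadratic maps.
\begin{itemize}
\item[$(D_1)$] A real cycle whose multiplier has modulus at most $1$ attracts the critical orbit (Fatou; see \cite{Mi}).
\item[$(D_2)$] Suppose that all cycles are repelling, and let $O$ be a neighbourhood of the critical point. There are $c>0$ and $\lambda>1$ such that $|(b_\mu^n)'(t)|\ge c\lambda^n$ whenever $t,\dots,b_\mu^{n-1}(t)\notin O$ (Ma\~n\'e \cite{Ma}; see \cite[Chapter III]{MS}).
\item[$(D_3)$] The parameters with a cycle whose multiplier has modulus less than $1$ form an open dense set \cite{GS,Ly}. The parameters for which all cycles are repelling have positive measure \cite{Ja}.
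\item[$(D_4)$] Almost every parameter outside that open set satisfies the Collet--Eckmann condition, that is, the derivatives of the iterates grow exponentially at the critical value \cite{AM}. For such a parameter, the largest length of an interval on which $b_\mu^n$ is monotone decays exponentially in $n$ \cite{NS}.
\end{itemize}

\begin{theorem}\label{thm:quad}
Consider the heat system with $b=b_\mu$, for any $\Omega$ and any $\omega$ that is not dense in $\Omega$. Let $\mathcal P$ be the set of $\mu\in[1,2]$ for which $b_\mu$ has a cycle in $[0,1]$ whose multiplier has modulus in $(0,1]$.
\begin{enumerate}
\item[(i)] System \eqref{P} is locally null controllable for all $a$, $c_i$, $\tau_i$ and all $G$ satisfying $(H_2)$ if and only if $\mu\in\mathcal P$.
\item[(ii)] For every constant $a>0$, the linear equation
\[
\partial_tx-\Delta x=a\,x\bigl((1-\mu t)^2\bigr)+\one_\omega u,\qquad x(0)=x_0,
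\]
is null controllable for every $\mu\in\mathcal P$. For almost every $\mu\in[1,2]\setminus\mathcal P$ it is not null controllable.
\end{enumerate}
The set $\mathcal P$ contains an open dense subset of $[1,2]$, and its complement has positive measure.
\end{theorem}

\begin{proof}
Write $b=b_\mu$. By the results of Section \ref{sec:main}, it suffices for (i) and (ii) to compute the indices.

\textbf{Step 1:} If $\mu\in\mathcal P$, both indices are infinite. By $(D_1)$, the orbit of $1$ converges to the given cycle, say of period $n$. The closure of this orbit contains neither $0$ nor $1/\mu$. Otherwise $0$ would be periodic. Its only preimage $1/\mu$ would then lie on the cycle, and the multiplier would vanish.

For a large $k_0$, let $\mathcal C_i$ be the closed convex hull of $\{b^k(1):k\ge k_0,\ k\equiv i\bmod n\}$. These intervals avoid $0$ and $1/\mu$. Thus $b$ is monotone on each of them, and $b(\mathcal C_i)\subset\mathcal C_{i+1}$. Let $\mathcal C$ be their union together with the points $b^k(1)$, $0\le k<k_0$. Then $b(\mathcal C)\subset\mathcal C$, $1\in\mathcal C$ and $0\notin\mathcal C$.

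The boundary $\partial\mathcal C$ in $[0,1]$ is finite. It lies in the closure of the orbit, so it contains no cycle other than the given one. We can therefore choose numbers $w_e>0$, for $e\in\partial\mathcal C$, such that
\[
w_{b(e)}|b'(e)|\le w_e\qquad\text{whenever }b(e)\in\partial\mathcal C .
\]
On the cycle this is possible because the multiplier has modulus at most $1$. The remaining numbers are chosen backwards along orbits.

For a small $\epsilon>0$, put $\rho=0$ on $\mathcal C$ and $\rho(t)=\min(\epsilon,\min_ew_e|t-e|)$ elsewhere. This function is Lipschitz, and $\rho(1)=0<\rho(0)$. We check that $\rho(b(t))\le\rho(t)+C\rho(t)^2$. This is clear if $\rho(t)\in\{0,\epsilon\}$. Otherwise $\rho(t)=w_e|t-e|$ for some $e$. If $b(e)$ is interior to $\mathcal C$, then $\rho(b(t))=0$ because $\epsilon$ is small. If $b(e)\in\partial\mathcal C$, Taylor's formula gives
\[
\rho(b(t))\le w_{b(e)}|b(t)-b(e)|\le\rho(t)+C\rho(t)^2 .
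\]
So Lemma \ref{lem:test}(i) applies.

\textbf{Step 2:} If $\mu\notin\mathcal P$, then $\Gamma(b)=0$. If there is a cycle with multiplier zero, it contains $0$ and $1$, and $\epsilon_n=0$ for large $n$. Otherwise all cycles are repelling. Let $O$ be a neighbourhood of $1/\mu$. Suppose that the images of $[1-n^{-3},1]$ under $b^0,\dots,b^{n-1}$ all miss $O$. By $(D_2)$, its image under $b^n$ then has length at least $c\lambda^nn^{-3}$, which is impossible for large $n$. Hence $\limsup\epsilon_n\le\sup_Ob$. Shrinking $O$ gives $\epsilon_n\to0$, and Lemma \ref{lem:test}(ii) applies.

\textbf{Step 3:} For almost every $\mu\notin\mathcal P$ we have $\gamma(b)=0$. Only countably many parameters have a periodic critical point. So by $(D_4)$ we may assume that $b^n$ is not monotone on $[1-n^{-3},1]$ for large $n$. Some point of this interval then reaches $1/\mu$ in fewer than $n$ steps, and $\epsilon_n=0$.

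The last assertion follows from $(D_3)$. Indeed, having a cycle whose multiplier has modulus in $(0,1)$ is an open condition, and removing countably many points from an open dense set leaves it dense.
\end{proof}

\begin{remark}
Theorem \ref{thm:non} also covers pointwise nonlinearities $h(t,w(\xi,b(t)))$ on $(0,\pi)$, as in the example of \cite{JG}, with the control now confined to any open subinterval $\omega$. Suppose that $h(t,0)=0$ and that $h$, $\partial_wh$ and $\partial_w^2h$ are continuous. Take $Z=H_0^1(0,\pi)$ and $U=H_0^1(\omega)$, and let $B$ be extension by zero. Then $(H_2)$ holds with $a(t)=\partial_wh(t,0)$.

To check $(H_1)$, let $y$ be a trajectory from $z$ to $0$ given by Theorem \ref{thm:FI} for a smaller interval $\omega'\Subset\omega$. Let $\chi\in C_c^\infty(\omega)$ equal $1$ near $\overline{\omega'}$. Then $(1-\chi)y(r)+\chi(1-r/R)S(r)z$ goes from $z$ to $0$. By maximal regularity, its control lies in $L^2(0,R;U)$ and has norm at most $Ce^{C/R}\|z\|_Z$. Thus, when $\Gamma(b)=\infty$, small data in $H_0^1(0,\pi)$ can be driven to zero, whatever the sizes of $p$, $\partial_wh$ and the $c_i$.
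\end{remark}

\begin{thebibliography}{99}
\bibitem{By} L. Byszewski, Theorems about the existence and uniqueness of solutions of a semilinear evolution nonlocal Cauchy problem, J. Math. Anal. Appl. 162 (1991) 494--505.
\bibitem{De} K. Deng, Exponential decay of solutions of semilinear parabolic equations with nonlocal initial conditions, J. Math. Anal. Appl. 179 (1993) 630--637.
\bibitem{JG} D. P. Jha, R. K. George, Exact null controllability of non-autonomous conformable fractional semi-linear systems with nonlocal conditions, arXiv:2409.16087.
\bibitem{DM} J. P. Dauer, N. I. Mahmudov, Exact null controllability of semilinear integrodifferential systems in Hilbert spaces, J. Math. Anal. Appl. 299 (2004) 322--332.
\bibitem{ABDM} F. Ammar-Khodja, C. Bouzidi, C. Dupaix, L. Maniar, Null controllability of retarded parabolic equations, Math. Control Relat. Fields 4 (2014) 1--15.
\bibitem{AFM} E. M. Ait Benhassi, M. Fadili, L. Maniar, Null controllability of degenerate parabolic equations with a time-varying delay, arXiv:1902.01907.
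\bibitem{JG2} D. P. Jha, R. K. George, Observability and null controllability for parabolic systems with delay and memory, arXiv:2506.22221.
\bibitem{GI} S. Guerrero, O. Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, ESAIM Control Optim. Calc. Var. 19 (2013) 288--300.
\bibitem{HP} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, arXiv:1404.2745.
\bibitem{Mem} Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, preprint, arXiv:2612.26463.
\bibitem{Wi} J. C. Willems, Paradigms and puzzles in the theory of dynamical systems, IEEE Trans. Automat. Control 36 (1991) 259--294.
\bibitem{LTT} Y. Liu, T. Takahashi, M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, ESAIM Control Optim. Calc. Var. 19 (2013) 20--42.
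\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000) 465--514.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{EZ} S. Ervedoza, E. Zuazua, Sharp observability estimates for heat equations, Arch. Ration. Mech. Anal. 202 (2011) 975--1017.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992) 1024--1065.
\bibitem{Mi} J. Milnor, Dynamics in One Complex Variable, 3rd ed., Princeton University Press, 2006.
\bibitem{Ma} R. Ma\~n\'e, Hyperbolicity, sinks and measure in one dimensional dynamics, Comm. Math. Phys. 100 (1985) 495--524.
\bibitem{MS} W. de Melo, S. van Strien, One-Dimensional Dynamics, Springer, 1993.
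\bibitem{GS} J. Graczyk, G. \'Swi\c{a}tek, Generic hyperbolicity in the logistic family, Ann. of Math. 146 (1997) 1--52.
\bibitem{Ly} M. Lyubich, Dynamics of quadratic polynomials, I--II, Acta Math. 178 (1997) 185--297.
\bibitem{Ja} M. V. Jakobson, Absolutely continuous invariant measures for one-parameter families of one-dimensional maps, Comm. Math. Phys. 81 (1981) 39--88.
\bibitem{AM} A. Avila, C. G. Moreira, Statistical properties of unimodal maps: the quadratic family, Ann. of Math. 161 (2005) 831--881.
\bibitem{NS} T. Nowicki, D. Sands, Non-uniform hyperbolicity and universal bounds for S-unimodal maps, Invent. Math. 132 (1998) 633--680.
\end{thebibliography}

\end{document}
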